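# How Often May Deletion Stability Fail? A Sharp Worst-Case Threshold for Nearest-Neighbor Inference without Cross-Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Nuisance functions can be fitted on the estimation sample when the fit barely reacts to deleting an observation. Many learners have this property only outside an exceptional event. For bounded affine scores localized by distributional nearest neighbors (DNN), Juergens (2026) requires that event to have probability $o(1/N)$, where $N$ is the local effective sample size. We find the exact requirement, keeping that paper's design, prediction and bias conditions. Let local root-mean-square prediction error be at most $r_n\to0$, and let all deletion effects be at most $\delta_n$ outside an event of probability at most $p_n$. Jackknife intervals are asymptotically valid for every such model and learner if and only if $\sqrt N\delta_n\to0$, $p_n\to0$ and $\sqrt N r_np_n\to0$. We also give the criterion for an arbitrary bound on the distribution of the largest deletion effect. Necessity comes from deterministic learners in a randomized trial. One of them is uniformly consistent and, with probability tending to one, unchanged by every deletion of one or two observations, yet its coverage tends to zero at every interior reporting point. Sufficiency follows from a first-moment inequality for leave-one-out sums.

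## 1. Introduction

Estimators of conditional parameters, such as heterogeneous treatment effects, rely on fitted nuisance functions. Cross-fitting keeps each observation out of the fit used in its score (Chernozhukov et al., 2018). Deletion stability is an alternative justification that permits a single full-sample fit. However, a learner that selects a model or a tuning parameter can jump when two candidates are nearly tied. A stability theory must therefore say how often jumps may occur.

Juergens (2026) studies this issue for bounded affine estimating equations with DNN weights. That paper bounds all deletion effects by $\delta_n$ on one event, whose complement has probability at most $p_n$. Given design, prediction and bias conditions, it proves valid inference when
$$\sqrt N\,\delta_n\to0,\qquad Np_n\to0. \tag{1.1}$$

We determine how far (1.1) can be weakened while the other conditions are retained. If local prediction error is at most $r_n\to0$, inference is valid for every admissible model and learner exactly when
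$$\sqrt N\,\delta_n\to0,\qquad p_n\to0,\qquad \sqrt N\,r_np_n\to0. \tag{1.2}$$
The restriction on $\delta_n$ is thus sharp, while the restriction on $p_n$ becomes a product condition in which accuracy compensates for instability. At the prediction rate $r_n=N^{-1/4}$, the permitted failure probability rises from $o(N^{-1})$ to $o(N^{-1/4})$.

The product condition is needed because rare instability can distort the estimator on samples where the learner is perfectly stable. We construct a learner that no deletion of one or two observations changes, except with probability $p_n$. It nevertheless shifts the center of the estimator's normal approximation by order $r_np_n$. Necessity is meant in the worst case throughout: a particular learner can violate (1.2) and still give valid intervals.

**Related literature.** Stability outside an exceptional event appears in Kutin and Niyogi (2002). For debiased estimation, Chen et al. (2022) require changes of order $o(n^{-1/2})$, in mean at the replaced observation and in root mean square at a fresh one. They also give a counterexample at the mean-square boundary. Chernozhukov et al. (2026, Appendix C.4) use a mean-square version of these conditions. For jumps of size $r_n$ and probability $p_n$, a mean-square condition reads $nr_n^2p_n\to0$, whereas our product condition with $N=n$ reads $nr_n^2p_n^2\to0$. Those papers perturb one given observation, while we follow Juergens (2026) and control the largest deletion effect. Neither set of assumptions contains the other, and Remark 5.1 shows that the distinction matters.

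Our sufficiency proof uses the filling scheme of Chacon and Ornstein (1960), a discrete obstacle problem. The idea of obtaining dimension-free weak-type bounds from an obstacle problem is due to Ouyang et al. (2026), and Chen et al. (2026) adapt it to Gaussian space. Closest in method, Nguyen-Cung and Nguyen (2026) use it on product spaces to bound moments of order at least two under deterministic sensitivity bounds. We treat random sensitivity with only a first moment. The additional step is to decompose each leave-one-out fit without using its omitted observation, while keeping one exceptional set for all the fits.

Our main example derandomizes the exponential mechanism of McSherry and Talwar (2007). The use of shared randomness to make nearby distributions return identical outputs is familiar from replicability (Bun et al., 2023). The simpler example for $\delta_n$ memorizes observations at small amplitude, in the spirit of lower bounds for uniform stability (Liu and Lu, 2020).

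Sections 2 and 3 give the framework, Section 4 states the threshold, and Section 5 presents the main example. Proofs are in Appendices A–C.

## 2. Affine Scores and DNN Weights

The observations $W_1,\dots,W_n$ are i.i.d. on a standard Borel space and contain reporting covariates $X_i\in\mathbb R^k$. Conditional moments given $X=u$ are integrals against one regular conditional law $\mathsf P_u$, with nuisance functions held fixed. All maps and suprema below are assumed measurable. Vector norms are Euclidean and matrix norms are Frobenius.

The score has fixed dimension and the form
$$\psi(W;a,\eta)=B(W;\eta)a+b(W;\eta),$$
with $B$ square. Let $\bar B(u;\eta)$ and $\bar b(u;\eta)$ be the conditional means of the coefficients. The parameter $\alpha_0(u)$ solves $\bar B(u;\eta_0)\alpha_0(u)+\bar b(u;\eta_0)=0$. We fix a reporting point $x$ and write $\psi_0=\psi(\cdot\,;\alpha_0(x),\eta_0)$.

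DNN of order $s$ gives weight $\binom{n-m}{s-1}/\binom ns$ to the $m$th closest observation to $x$. The weights $w_i$ sum to one, and $N=(\sum_iw_i^2)^{-1}$ depends only on $n$ and $s$. For an array $z$, put $\mathbb P_wz=\sum_iw_iz_i$. Let $\mathbb P_w^{[-j]}z$ be the DNN average of the same order without observation $j$. The frozen-score jackknife is
$$J_n(z)=\frac{N(n-1)}n\sum_j\big(\mathbb P_w^{[-j]}z-\mathbb P_wz\big)\big(\mathbb P_w^{[-j]}z-\mathbb P_wz\big)^\top .$$
Given a full-sample fit $\hat\eta$, define
$$\hat B=\mathbb P_wB(\hat\eta),\qquad \hat\alpha=-\hat B^{-1}\mathbb P_wb(\hat\eta),\qquad \hat\Omega=\hat B^{-1}J_n(\hat\psi)\hat B^{-\top},$$
where $\hat\psi_i=\psi(W_i;\hat\alpha,\hat\eta)$. For a fixed contrast $c\ne0$ and $\xi\in(0,1)$, the interval is
$$c^\top\hat\alpha\ \pm\ z_{1-\xi/2}\sqrt{c^\top\hat\Omega c/N}. \tag{2.1}$$

## 3. Conditions for Local Inference

### 3.1 Design and oracle score

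The first condition restates Conditions 4.1 and 4.2 of Juergens (2026) for bounded coefficients.

**Condition 3.1 (Design).** The point $x$ is interior to the support of $X$. The distance $\|X-x\|$ has a continuous distribution, and $\mathbb P(\|X-x\|\le h)\asymp h^k$ for small $h$. The oracle coefficients are bounded, and their conditional means are Hölder near $x$ with exponent $\beta\in(0,1]$. The matrix $\Gamma=\bar B(x;\eta_0)$ is nonsingular. The map $u\mapsto\operatorname{Var}(\psi_0\mid X=u)$ is continuous at $x$, with positive definite value $\Sigma$. The order $s=s_n$ is deterministic and satisfies
$$s\to\infty,\qquad s/n\to0,\qquad \sqrt{n/s}\;s^{-\beta/k}\to0. \tag{3.1}$$

Let $\mathcal B_n$ be the ball around $x$ of radius $(A\log n/s)^{1/k}$, and put $W_{\rm out}=\sum_iw_i\mathbf 1\{X_i\notin\mathcal B_n\}$. We use the following consequences of Condition 3.1 (Juergens, 2026, Section 4.1, Lemmas A.1 and A.4, and Proposition B.1).

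- **(F1)** We have $N\sim2n/s$, and $\mathbb EW_{\rm out}=O(1/n)$ for a sufficiently large constant $A$, which we fix. The map $\alpha_0$ is $\beta$-Hölder near $x$, and $\sum_{X_i\in\mathcal B_n}w_i\|X_i-x\|^\beta=O_{\mathbb P}(s^{-\beta/k})$.
- **(F2)** We have $\sqrt N\,\mathbb P_w\psi_0\to_d\mathcal N(0,\Sigma)$ and $\mathbb P_wB(\eta_0)\to_{\mathbb P}\Gamma$.
- **(F3)** Every random array with $\sum_iw_i\|z_i-\psi_0(W_i)\|^2=o_{\mathbb P}(1)$ satisfies $J_n(z)\to_{\mathbb P}\Sigma$.

### 3.2 Prediction and deletion

For $|I|\le2$, the fit $\hat\eta^{[-I]}$ depends only on $(W_j)_{j\notin I}$ and on a common seed $U$ independent of the data. The full fit is $\hat\eta=\hat\eta^{[-\varnothing]}$. Write $B^I$ and $b^I$ for the coefficients at $\hat\eta^{[-I]}$, and $B_0$ and $b_0$ for those at $\eta_0$. The prediction error, mean remainder and largest deletion effect are
$$
\begin{aligned}
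\rho_n&=\max_{|I|\le2}\ \sup_{u\in\mathcal B_n}\big\{\|B^I-B_0\|_{L^2(\mathsf P_u)}+\|b^I-b_0\|_{L^2(\mathsf P_u)}\big\},\\
t_n&=\sup_{u\in\mathcal B_n}\|\bar B(u;\hat\eta)\alpha_0(u)+\bar b(u;\hat\eta)\|,\\
\Delta_n&=\max_{|I|\le1,\ j\notin I}\ \sup_w\big\{\|B^I(w)-B^{I\cup\{j\}}(w)\|+\|b^I(w)-b^{I\cup\{j\}}(w)\|\big\}.
\end{aligned}
$$
Fix radii $r_n\in(0,1]$ with $r_n\to0$, and random variables $D_n$ with values in $[0,\infty]$. Only the law of $D_n$ matters.

**Condition 3.2 (Prediction).** The coefficients $B^I$ and $b^I$ are bounded by a fixed constant, $\mathbb E\rho_n^2\le r_n^2$, and $\sqrt N\,t_n=o_{\mathbb P}(1)$.

**Condition 3.3 (Deletion).** For every $t\ge0$, $\mathbb P(\Delta_n>t)\le\mathbb P(D_n>t)$.

Condition 4.3 of Juergens (2026) combines Condition 3.2, for some $r_n\to0$, with $\mathbb P(\Delta_n>\delta_n)\le p_n$ and the rates (1.1). That probability bound is Condition 3.3 with
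$$\mathbb P(D_n=\delta_n)=1-p_n,\qquad \mathbb P(D_n=\infty)=p_n. \tag{3.2}$$

## 4. The Deletion Threshold

### 4.1 Necessary and sufficient rates

The threshold consists of two requirements:
$$\sqrt N\,D_n\to_{\mathbb P}0,\qquad \sqrt N\,\mathbb E[D_n\wedge r_n]\to0. \tag{4.1}$$
The first restricts the typical size of the largest deletion effect. The second restricts its mean, counting no jump as larger than the prediction error.

**Theorem 4.1 (Exact threshold).** *Fix $r_n$ and $D_n$ as in Section 3.2, and orders $s_n$ satisfying (3.1) with $\beta=1$.*

*(a) Suppose (4.1) holds. Then every model and learner satisfying Conditions 3.1–3.3 has*
$$\sqrt N\{\hat\alpha-\alpha_0(x)\}=-\Gamma^{-1}\sqrt N\,\mathbb P_w\psi_0+o_{\mathbb P}(1)\to_d\mathcal N(0,\Omega),\qquad \hat\Omega\to_{\mathbb P}\Omega,$$
*where $\Omega=\Gamma^{-1}\Sigma\Gamma^{-\top}$. The coverage of (2.1) tends to $1-\xi$.*

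*(b) Suppose either part of (4.1) fails. In the randomized trial of Section 5, there is a deterministic, permutation-invariant learner such that, at every $x\in(0,1)^k$, Conditions 3.1–3.3 hold and the lower limit of the coverage of (2.1) is less than $1-\xi$.*

Substituting (3.2) gives the result announced in the introduction.

**Corollary 4.2 (Product condition).** *Fix $r_n$ and $s_n$ as in Theorem 4.1, and numbers $\delta_n\ge0$ and $p_n\in[0,1]$. Coverage tends to $1-\xi$ for every model and learner satisfying Conditions 3.1–3.2 and $\mathbb P(\Delta_n>\delta_n)\le p_n$ if and only if (1.2) holds.*

If prediction consistency is assumed without a rate, (1.2) must hold for every $r_n\to0$. The exact restriction on the failure probability is then $p_n=O(N^{-1/2})$. Table 1 compares the polynomial restrictions.

| Quantity, with $s\asymp n^\gamma$ | Sufficient in Juergens (2026) | Exact worst-case restriction |
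|---|---|---|
| $\delta_n\asymp n^{-d}$ | $d>(1-\gamma)/2$ | $d>(1-\gamma)/2$ |
| $p_n\asymp n^{-c}$, no prediction rate | $c>1-\gamma$ | $c\ge(1-\gamma)/2$ |
| $p_n\asymp n^{-c}$, $r_n\asymp n^{-a}$, $a>0$ | $c>1-\gamma$ | $c>0$ and $a+c>(1-\gamma)/2$ |

*Table 1. Deletion restrictions under Conditions 3.1–3.2.*

### 4.2 A first-moment inequality

A variance calculation charges $r_n^2p_n$ for the jumps and so requires $Nr_n^2p_n\to0$. To reach (1.2), we bound tail probabilities directly.

In this subsection, $W_1,\dots,W_n$ are independent with arbitrary laws $P_i$ on standard Borel spaces. The weights are any deterministic $w_i\ge0$ summing to one, and $N=(\sum_iw_i^2)^{-1}$. Let $H_i$ be the Hilbert space of mean-zero functions in $L^2(P_i)$.

**Theorem 4.3 (Leave-one-out sums).** *For $i\ne j$, let $f_i$ and $f_{ij}$ be bounded measurable $H_i$-valued functions of the sample. Suppose $f_i$ does not depend on $W_i$, and $f_{ij}$ depends on neither $W_i$ nor $W_j$. Put*
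$$G=\max_{i\ne j}\|f_i-f_{ij}\|_{H_i},\qquad r^2=\max_i\mathbb E\|f_i\|_{H_i}^2 .$$
*Then, for every $t>0$,*
$$\mathbb P\Big(\Big|\sum_iw_if_i(W_i)\Big|>t\Big)\le\frac{8\,\mathbb EG}{t}+\frac{8r^2}{Nt^2}. \tag{4.2}$$

The sum is therefore $O_{\mathbb P}(\mathbb EG+r/\sqrt N)$, with no logarithmic factor and no dependence on the bound for the functions. Equal weights give an inequality for ordinary leave-one-out averages.

## 5. A Randomized Trial with Penalized Selection

### 5.1 The model and learner

Let $X\sim\mathrm{Unif}([0,1]^k)$, $Z\sim\mathrm{Unif}([0,1))$, $T\sim\mathrm{Bernoulli}(1/2)$ and $Y$ be independent, with $Y=\pm1/2$ equally likely. Both potential outcomes equal $Y$, so the conditional average treatment effect is zero. The score is $a-\phi$, where $\phi$ is the augmented inverse-probability-weighted signal with the known propensity:
$$\phi=\mu_1-\mu_0+2T(Y-\mu_1)-2(1-T)(Y-\mu_0).$$
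Our learners set $\hat\mu_0=\hat\mu_1=-\hat g(Z)/2$. With $\sigma=2T-1$, the estimator is
$$\hat\tau(x)=\sum_iw_i\,2\sigma_iY_i+\sum_iw_i\,\sigma_i\hat g(Z_i). \tag{5.1}$$
For orders as in Theorem 4.1, Condition 3.1 holds at every interior $x$, with $\beta=\Gamma=\Sigma=1$. Moreover,
$$t_n=0,\qquad \rho_n=\max_{|I|\le2}\|\hat g^{[-I]}\|_{L^2},\qquad \Delta_n=\max_{|I|\le1,\ j\notin I}\|\hat g^{[-I]}-\hat g^{[-I,-j]}\|_\infty .$$
There is thus no spatial bias and no orthogonal remainder.

Divide $[0,1)$ into $M=\lceil n^3/r_n^2\rceil$ equal cells. Let $\mathcal G$ be the finite class of $\{-1,1\}$-valued functions that are constant on each cell. For $\ell\ge1$, put
$$r_{n,\ell}=2^{-\ell}r_n,\qquad q_\ell=\mathbb P(r_{n,\ell}<D_n\wedge r_n\le2r_{n,\ell}).$$
The learner is
$$\hat g^{[-I]}=\frac14\sum_{\ell\ge1}r_{n,\ell}\,\hat f_\ell^{[-I]},\qquad \hat f_\ell^{[-I]}=\arg\max_{f\in\mathcal G}\Big\{\frac{q_\ell}{12}\sum_{i\notin I}\sigma_if(Z_i)+\zeta_\ell(f)\Big\}. \tag{5.2}$$
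Ties are broken in a fixed order, and Lemma A.3 supplies the deterministic offsets $\zeta_\ell$. Since $f^2=1$, each $\hat f_\ell$ is a penalized least-squares fit over $\mathcal G$. The learner uses neither the reporting covariates nor the reporting point.

### 5.2 Centering and coverage

**Proposition 5.1 (Shifted limit).** *Let $r_n$, $D_n$ and $s_n$ be as in Theorem 4.1. The learner (5.2) has $\|\hat g^{[-I]}\|_\infty\le r_n/4$ and satisfies Conditions 3.2–3.3. There are numbers $\nu_n$ with*
$$\tfrac1{100}\,\mathbb E[D_n\wedge r_n]\le\nu_n\le\tfrac1{48}\,\mathbb E[D_n\wedge r_n]$$
*such that, at every $x\in(0,1)^k$,*
$$\sqrt N\{\hat\tau(x)-\nu_n\}\to_d\mathcal N(0,1),\qquad \hat\Omega\to_{\mathbb P}1 .$$

For example, take (3.2) with $\delta_n=0$, $r_n=N^{-1/3}$ and $p_n=N^{-1/12}$. The nuisance error is then uniformly $o(N^{-1/4})$. With probability at least $1-p_n$, every fit with one or two observations removed equals the full fit. Yet $\sqrt N\nu_n\ge N^{1/12}/100$, so coverage tends to zero at every interior point.

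On the same event, leave-one-out cross-fitting produces the same scores and the same interval. Its coverage also tends to zero, although its estimate is exactly unbiased. A fixed number of folds restores validity, because each fold's contribution to the second sum in (5.1) then has mean zero and variance at most $r_n^2/N$.

The example also identifies the weakest sufficient moment. Under Conditions 3.1–3.2, the bound $\mathbb E(\sqrt N\Delta_n)^q\to0$ gives valid inference when $q\ge1$, by Theorem 4.1 with $D_n=\Delta_n$. It does not for any $q\in(0,1)$. With $\delta_n=0$, $r_n=N^{-1/4}$ and $p_n=N^{-(1+q)/8}$, that moment is at most $N^{-(1-q)/8}$, while $\sqrt N\nu_n\ge N^{(1-q)/8}/100$.

**Remark 5.1 (One event for all deletions).** Let $\hat g$ be the sign of the within-cell sum of the $\sigma_i$ on a fraction $p_n\to0$ of the cells, and zero elsewhere, with $\operatorname{sign}(0)=0$. Any one given deletion changes this fit with probability at most $p_n$. Its prediction error is at most $\sqrt{n/M}\le r_n$, however small $r_n$ is. When the $Z_i$ occupy distinct cells, the second sum in (5.1) is the weight on the chosen cells, which is $p_n+o_{\mathbb P}(N^{-1/2})$. The factor $r_n$ in (1.2) is therefore unavailable if failure probabilities are bounded only one deletion at a time.

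## 6. Conclusion

For bounded affine DNN equations, the worst-case cost of rare instability is the first moment of the largest deletion effect, truncated at the prediction error. Accurate learners can therefore be unstable much more often than (1.1) allows. Beyond the threshold, inference can fail even though one- and two-observation refits on the observed sample show no change. The failure probability has to be bounded from the learner and the sampling model.

## Appendix A. Technical Lemmas

### A.1 A filling scheme

Sections A.1 and A.2 use the setting of Theorem 4.3. Let $E_j$ integrate out $W_j$, and put $\partial_j=\mathrm{Id}-E_j$. These operators act on scalar or Hilbert-valued functions and are commuting orthogonal projections in $L^2$. Define
$$\kappa=\frac N{N+1},\qquad K=\kappa\sum_jw_jE_j,\qquad \mathcal L=\frac{\mathrm{Id}-K}{\kappa}=\frac1N\mathrm{Id}+\sum_jw_j\partial_j .$$
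The operator $K$ preserves positivity, has norm $\kappa<1$ on bounded functions, and satisfies $\mathbb E[Kv]=\kappa\,\mathbb Ev$. Fix $\lambda>0$.

**Lemma A.1.** *For bounded measurable $G\ge0$, the equation $v=(G+Kv-\lambda)_+$ has a unique bounded measurable solution $v=v[G]$. It is nondecreasing in $G$, and it does not depend on $W_i$ if $G$ does not. With $m=\min(G+Kv,\lambda)$,*
$$\mathbb Em\le\mathbb EG,\qquad \mathbb Em^2\le\lambda\,\mathbb EG,\qquad \mathbb P(v>0)\le\mathbb EG/\lambda .$$

*Proof.* The right side of the equation is a contraction in supremum norm, so iteration from zero converges to the unique solution. Each iterate is nondecreasing in $G$, and is free of $W_i$ when $G$ is. Since $m=G+Kv-v$, we have $\mathbb Em=\mathbb EG-(1-\kappa)\mathbb Ev\le\mathbb EG$. The other bounds follow from $0\le m\le\lambda$ and from $m=\lambda$ on $\{v>0\}$. ∎

### A.2 Decomposing a fit

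For a Hilbert-valued function $g$ of the sample, put
$$Q(g)=\mathbb E\langle g,\mathcal Lg\rangle=\frac1N\mathbb E\|g\|^2+\sum_jw_j\,\mathbb E\|\partial_jg\|^2 .$$

**Lemma A.2.** *Let $F,F_1,\dots,F_n$ be bounded measurable functions with values in a separable Hilbert space. Suppose $F_j$ does not depend on $W_j$ and $\|F-F_j\|\le G$ for every $j$, with $G$ bounded. Then $F=g+e$, where*
$$Q(g)\le\frac1N\mathbb E\|F\|^2+\lambda\,\mathbb EG,\qquad \mathbb E\big[\|e\|\,\mathbf 1\{v[G]=0\}\big]\le\mathbb EG .$$
*If $F$, $G$ and all the $F_j$ are free of $W_i$, so are $g$ and $e$.*

*Proof.* Take $v$ and $m$ from Lemma A.1. Put $h=G+Kv=v+m$ and $\theta=v/h\in[0,1]$, with $0/0=0$. Then $\theta h=v$, $(1-\theta)h=m$ and $h=G+K(\theta h)$.

Let $y_j$ be the bounded solution of
$$y_j=F-F_j+K(\theta y_j).$$
Both $h$ and $y_j$ are Neumann series in the positive contraction $y\mapsto K(\theta y)$, applied to $G$ and $F-F_j$ respectively. Comparing them term by term gives $\|y_j\|\le h$. Consequently,
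$$\|\theta y_j\|\le v,\qquad \|(1-\theta)y_j\|\le m,\qquad (\mathrm{Id}-K)(\theta y_j)=F-F_j-(1-\theta)y_j. \tag{A.1}$$

Define
$$e=\kappa\sum_jw_j\partial_j(\theta y_j),\qquad g=F-e .$$
The first bound in (A.1) gives $\|e\|\le\kappa v+Kv$. On $\{v=0\}$ this is at most $h=m$, so Lemma A.1 proves the assertion about $e$.

The operators $K$ and $\partial_j$ commute, and $\partial_jF_j=0$. The identity in (A.1) therefore yields
$$\mathcal Le=\sum_jw_j\partial_jF-\sum_jw_j\partial_j\{(1-\theta)y_j\},\qquad \mathcal Lg=\frac FN+\sum_jw_j\partial_j\{(1-\theta)y_j\}.$$
Pairing with $g$ and applying Cauchy–Schwarz gives
$$Q(g)=\frac1N\mathbb E\langle g,F\rangle+\sum_jw_j\,\mathbb E\langle\partial_jg,(1-\theta)y_j\rangle\le Q(g)^{1/2}\Big(\frac1N\mathbb E\|F\|^2+\mathbb Em^2\Big)^{1/2}.$$
Lemma A.1 now bounds $Q(g)$. None of the operations used introduces dependence on a coordinate absent from the inputs, which proves the last claim. ∎

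### A.3 Stable selection

Return to the model of Section 5. Let $\mathcal C_n$ be the event that the $Z_i$ occupy distinct cells, so that $\mathbb P(\mathcal C_n^c)\le n^2/M\le1/n$.

**Lemma A.3.** *For each $q\in[0,1]$, there is a deterministic $\zeta:\mathcal G\to\mathbb R$ such that the selectors*
$$\hat f^{[-I]}=\arg\max_{f\in\mathcal G}\Big\{\frac q{12}\sum_{i\notin I}\sigma_if(Z_i)+\zeta(f)\Big\},\qquad \hat f=\hat f^{[-\varnothing]},$$
*satisfy, for every $x$,*
$$\mathbb P\big(\hat f^{[-I]}\ne\hat f\text{ for some }|I|\le2\big)\le q,\qquad \mathbb E\Big[\mathbf 1_{\mathcal C_n}\Big\{\sum_iw_i\sigma_i\hat f(Z_i)-\tanh\frac q{12}\Big\}^2\Big]\le\frac3N .$$

*Proof.* Put $\varepsilon=q/12$. First draw the $\zeta(f)$ as independent standard Gumbel variables, independently of the data. Condition on the data and write $c_f=\varepsilon\sum_i\sigma_if(Z_i)$. The variables $\exp\{-c_f-\zeta(f)\}$ are independent exponentials with rates $e^{c_f}$. Hence $f$ is selected with probability $\pi_f=e^{c_f}/\sum_{f'}e^{c_{f'}}$.

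Lowering $c_f$ alone by $4\varepsilon$ shows that $f$ leads every competitor by more than $4\varepsilon$ with probability
$$\frac{\pi_fe^{-4\varepsilon}}{\pi_fe^{-4\varepsilon}+1-\pi_f}\ge\pi_fe^{-4\varepsilon}.$$
These events are disjoint, so the winner has such a lead with probability at least $e^{-4\varepsilon}\ge1-q/3$. Deleting at most two observations changes each criterion by at most $2\varepsilon$ and cannot overturn this lead.

On $\mathcal C_n$, the product form of $\pi_f$ makes the $\sigma_i\hat f(Z_i)$ conditionally independent signs with mean $\tanh\varepsilon$. Their weighted average has conditional variance at most $1/N$.

The two quantities in the lemma thus have averages over $\zeta$ of at most $q/3$ and $1/N$. By Markov's inequality, each stated bound fails for a set of offsets of probability at most $1/3$. Fix offsets for which both hold.

It remains to see that the same offsets work at every $x$. The selector and $\mathcal C_n$ are permutation invariant, and the weights are a permutation of fixed rank weights, independent of $(\sigma_i,Z_i)_{i\le n}$. The second expectation therefore does not depend on $x$. ∎

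## Appendix B. Proofs of the Sufficiency Results

### B.1 Proof of Theorem 4.3

Put $f_{ii}=f_i$ and $G_i=\max_j\|f_i-f_{ij}\|$. Then $G_i\le G$, and $G_i$ does not depend on $W_i$. Apply Lemma A.2 to $F=f_i$, $F_j=f_{ij}$ and $G_i$. This gives $f_i=g_i+e_i$, with both parts $H_i$-valued and free of $W_i$, and
$$Q(g_i)\le Q_*:=r^2/N+\lambda\,\mathbb EG .$$

*A common exceptional set.* Let $\mathcal O=\{v[G]>0\}$, so that $\mathbb P(\mathcal O)\le\mathbb EG/\lambda$. Monotonicity gives $\mathcal O^c\subset\{v[G_i]=0\}$ for every $i$. The latter event is free of $W_i$, so we can integrate over $W_i$ first:
$$\mathbb E\big[\mathbf 1_{\mathcal O^c}|e_i(W_i)|\big]\le\mathbb E\big[\mathbf 1\{v[G_i]=0\}\,\|e_i\|_{H_i}\big]\le\mathbb EG .$$
Hence
$$\mathbb E\Big[\mathbf 1_{\mathcal O^c}\Big|\sum_iw_ie_i(W_i)\Big|\Big]\le\mathbb EG. \tag{B.1}$$

*The regular parts.* Here we use the pair cancellation of Chen et al. (2022) and Juergens (2026). Put $V_i=g_i(W_i)$. Since $g_i\in H_i$ is free of $W_i$, we have $\partial_iV_i=V_i$ and $\mathbb EV_i^2=\mathbb E\|g_i\|^2\le NQ_*$. For $j\ne i$, we also have $\mathbb E(\partial_jV_i)^2=\mathbb E\|\partial_jg_i\|^2$, and
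$$\mathbb E[V_iV_j]=\mathbb E[V_i\,\partial_i\partial_jV_j]=\mathbb E[\partial_jV_i\;\partial_iV_j]\le\tfrac12\mathbb E\|\partial_jg_i\|^2+\tfrac12\mathbb E\|\partial_ig_j\|^2 .$$
Summing gives
$$\mathbb E\Big(\sum_iw_iV_i\Big)^2\le NQ_*\sum_iw_i^2+\sum_iw_i\sum_{j\ne i}w_j\,\mathbb E\|\partial_jg_i\|^2\le2Q_*. \tag{B.2}$$

Apply Markov's inequality to (B.1) and Chebyshev's inequality to (B.2), each at level $t/2$. The probability in (4.2) is at most
$$\frac{\mathbb EG}\lambda+\frac{2\,\mathbb EG}t+\frac8{t^2}\Big(\frac{r^2}N+\lambda\,\mathbb EG\Big).$$
Taking $\lambda=t/3$ proves the theorem, since $3+2+8/3<8$. ∎

### B.2 Proof of Theorem 4.1(a)

Condition 3.3 and (4.1) give $\sqrt N\Delta_n=o_{\mathbb P}(1)$ and $\sqrt N\,\mathbb E[\Delta_n\wedge r_n]\to0$. Put
$$c_0=\max\{1,\|\alpha_0(x)\|\},\qquad d^I=(B^I-B_0)\alpha_0(x)+b^I-b_0,\qquad \mu^I(u)=\int d^I\,\mathrm d\mathsf P_u .$$
Increments whose index sets differ by one deletion are uniformly within $c_0\Delta_n$ of each other. Also, $\|d^I\|_{L^2(\mathsf P_u)}\le c_0\rho_n$ for $u\in\mathcal B_n$.

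*Centered sum.* Consider
$$S_n=\sum_{X_i\in\mathcal B_n}w_i\{d^{\{i\}}(W_i)-\mu^{\{i\}}(X_i)\}.$$
We treat one coordinate at a time. Condition on $X_1,\dots,X_n$ and $U$. The weights are then fixed, and the observations are independent with laws $P_i=\mathsf P_{X_i}$.

Fix $\Lambda\ge1$, and let $\Pi_i$ be the projection of $H_i$ onto its centered ball of radius $\Lambda c_0r_n$. For $X_i\in\mathcal B_n$, define
$$f_i=\Pi_i\{d^{\{i\}}-\mu^{\{i\}}(X_i)\},\qquad f_{ij}=\Pi_i\{d^{\{i,j\}}-\mu^{\{i,j\}}(X_i)\},$$
and set both to zero otherwise. Centering and projection are contractions. The quantities in Theorem 4.3 therefore satisfy
$$r\le\Lambda c_0r_n,\qquad G\le c_0\min(\Delta_n,2\Lambda r_n)\le2\Lambda c_0(\Delta_n\wedge r_n).$$
The projections have no effect on $\{\rho_n\le\Lambda r_n\}$, an event of probability at least $1-\Lambda^{-2}$. Apply (4.2) conditionally and take expectations. For each $\epsilon>0$,
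$$\mathbb P(\sqrt N|S_n|>\epsilon)\le\frac1{\Lambda^2}+\frac{16\Lambda c_0}\epsilon\sqrt N\,\mathbb E[\Delta_n\wedge r_n]+\frac{8\Lambda^2c_0^2r_n^2}{\epsilon^2}.$$
Letting $n\to\infty$ and then $\Lambda\to\infty$ gives $\sqrt NS_n=o_{\mathbb P}(1)$.

*Full-fit score.* The identifying equation at $u$ gives
$$\mu^\varnothing(u)=\bar B(u;\hat\eta)\alpha_0(u)+\bar b(u;\hat\eta)+\{\bar B(u;\hat\eta)-\bar B(u;\eta_0)\}\{\alpha_0(x)-\alpha_0(u)\}.$$
For large $n$, its norm on $\mathcal B_n$ is at most $t_n+C\rho_n\|u-x\|^\beta$. Replacing each once-deleted fit in $S_n$ by the full fit therefore yields
$$\|\mathbb P_wd^\varnothing-S_n\|\le2c_0\Delta_n+t_n+C\rho_n\sum_{X_i\in\mathcal B_n}w_i\|X_i-x\|^\beta+CW_{\rm out}.$$
Every term is $o_{\mathbb P}(N^{-1/2})$ by the bound on $\Delta_n$, Condition 3.2, (F1) and (3.1). Thus
$$\sqrt N\,\mathbb P_wd^\varnothing=o_{\mathbb P}(1). \tag{B.3}$$

*Coefficients and covariance.* Integrating over $W_i$ given the covariates, the seed and the other observations shows that
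$$\mathbb E\sum_iw_i\big\{\|(B^{\{i\}}-B_0)(W_i)\|^2+\|(b^{\{i\}}-b_0)(W_i)\|^2\big\}\le r_n^2+C\,\mathbb EW_{\rm out}\to0 .$$
Since $\Delta_n=o_{\mathbb P}(1)$, the corresponding sum for the full fit is $o_{\mathbb P}(1)$. With (F2), this gives $\hat B\to_{\mathbb P}\Gamma$. When $\hat B$ is nonsingular,
$$\hat\alpha-\alpha_0(x)=-\hat B^{-1}\mathbb P_w(\psi_0+d^\varnothing),$$
so (B.3) and (F2) prove the expansion and the normal limit.

Finally,
$$\hat\psi_i-\psi_0(W_i)=d^\varnothing(W_i)+B^\varnothing(W_i)\{\hat\alpha-\alpha_0(x)\}.$$
The weighted mean square of this array is $o_{\mathbb P}(1)$ by the preceding bounds and the boundedness of $B^\varnothing$. Fact (F3) gives $\hat\Omega\to_{\mathbb P}\Omega$, and Slutsky's theorem gives the coverage. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Proposition 5.1

Take $\zeta_\ell$ from Lemma A.3 with $q=q_\ell$. Since $\sum_\ell r_{n,\ell}=r_n$, every fit is bounded by $r_n/4$, and Condition 3.2 holds.

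Fix $t\ge0$. If deleting up to two observations changes no selector with $r_{n,\ell}>t$, then
$$\Delta_n\le\frac12\sum_{\ell:\,r_{n,\ell}\le t}r_{n,\ell}\le t .$$
A union bound therefore gives
$$\mathbb P(\Delta_n>t)\le\sum_{\ell:\,r_{n,\ell}>t}q_\ell\le\mathbb P(D_n>t),$$
which is Condition 3.3.

Put $\nu_n=\frac14\sum_\ell r_{n,\ell}\tanh(q_\ell/12)$. The definition of $q_\ell$ gives
$$\tfrac12\mathbb E[D_n\wedge r_n]\le\sum_\ell r_{n,\ell}q_\ell\le\mathbb E[D_n\wedge r_n].$$
Together with $0.99y\le\tanh y\le y$ on $[0,1/12]$, this proves the bounds on $\nu_n$. Lemma A.3 and Minkowski's inequality give
$$\Big\|\mathbf 1_{\mathcal C_n}\Big\{\sum_iw_i\sigma_i\hat g(Z_i)-\nu_n\Big\}\Big\|_{L^2}\le\frac{r_n}4\sqrt{\frac3N}=o(N^{-1/2}).$$
Since $\mathbb P(\mathcal C_n)\to1$, the normal limit follows from (5.1) and (F2).

In particular, $\hat\tau(x)\to_{\mathbb P}0$. The differences $\hat\psi_i-\psi_0(W_i)=\hat\tau(x)-\sigma_i\hat g(Z_i)$ are then $o_{\mathbb P}(1)$ uniformly in $i$, and (F3) gives $\hat\Omega\to_{\mathbb P}1$. ∎

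### C.2 Proof of Theorem 4.1(b)

Let $\Phi$ be the standard normal distribution function and put
$$\mathrm{cov}(h)=\Phi(z_{1-\xi/2}-h)-\Phi(-z_{1-\xi/2}-h).$$
This is less than $1-\xi$ for every $h\in(0,\infty]$.

Suppose the second part of (4.1) fails. For the learner of Proposition 5.1, $\sqrt N\nu_n$ tends to some $h\in(0,\infty]$ along a subsequence. Coverage along that subsequence tends to $\mathrm{cov}(h)$ at every interior point.

Suppose instead that the first part fails. There is then an $\epsilon\in(0,1)$ with $\mathbb P(D_n>\epsilon/\sqrt N)\ge\epsilon$ along a subsequence. Off the subsequence, use the zero fit. On it, write $C(z)$ for the cell containing $z$ and set
$$\hat g^{[-I]}(z)=\frac\epsilon{\sqrt N}\,\mathbf 1\Big\{\sum_{i\notin I}\sigma_i>2+\sqrt{n/\epsilon}\Big\}\,\operatorname{sign}\Big(\sum_{i\notin I:\ Z_i\in C(z)}\sigma_i\Big).$$
Each fit is bounded by one and supported on at most $n$ cells. Hence $\rho_n\le\sqrt{n/M}\le r_n$, and Condition 3.2 holds.

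One deletion changes the sign of an integer cell sum by at most one. If it changes the indicator, one of the two fits is zero. In either case $\Delta_n\le\epsilon/\sqrt N$. Moreover, all fits with $|I|\le2$ vanish unless $\sum_i\sigma_i>\sqrt{n/\epsilon}$, which has probability at most $\epsilon$ by Chebyshev's inequality. These two facts give Condition 3.3.

On $\mathcal C_n$, equation (5.1) becomes
$$\sqrt N\hat\tau(x)=\sqrt N\sum_iw_i\,2\sigma_iY_i+\epsilon\,\mathbf 1\Big\{\sum_i\sigma_i>2+\sqrt{n/\epsilon}\Big\}.$$
Symmetry of $Y$ makes the two terms independent. The first is asymptotically standard normal, and the mean of the indicator tends to $\pi_*=1-\Phi(\epsilon^{-1/2})>0$. As in Section C.1, $\hat\Omega\to_{\mathbb P}1$. Coverage along the subsequence therefore tends to
$$(1-\pi_*)(1-\xi)+\pi_*\,\mathrm{cov}(\epsilon)<1-\xi .\qquad∎$$

### C.3 Proof of Corollary 4.2

Under (3.2), the first part of (4.1) holds exactly when $p_n\to0$ and $\sqrt N\delta_n\to0$. Also,
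$$\mathbb E[D_n\wedge r_n]=(1-p_n)(\delta_n\wedge r_n)+p_nr_n .$$
Given the first part, the second is therefore equivalent to $\sqrt Nr_np_n\to0$. Theorem 4.1 completes the proof. ∎
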